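# A (1 − 1/e − ε)-Approximation in Nearly Linear Time for Multi-Product Profit Maximization under Independent Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer who promotes several products in a social network must decide which users to recruit as seeds and which product each of them advertises. Ni, Bai and Tang formalized this as the Profit Maximization Problem for Competitive Influence Spread (PMPCIS). In it, $k$ products with different profits spread by separate independent cascades, each seed carries one product, and the seeds must respect both a budget $B$ and a size bound $K$. They obtained the ratio 0.158, given an oracle for the objective. For every fixed $\varepsilon>0$ and arbitrary nonnegative integer costs, we give a randomized $(1-1/e-\varepsilon)$-approximation that needs no oracle. It runs in $(m+n)\,\mathrm{polylog}(nkB)+O(k)$ time on every directed network with $n$ nodes and $m$ edges. The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main step is a structural theorem for independent cascades: the inequality behind greedy algorithms survives when every marginal gain is capped at a high quantile. All capped gains can then be estimated together in nearly linear time.

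**Keywords:** Social Network · Profit Maximization · Independent Cascade · Nearly Linear Time

## 1 Introduction

Viral marketing rewards a few users of a social network and relies on their recommendations to reach many others. Kempe *et al.* [2] posed the choice of these seeds as the Influence Maximization (IM) problem and showed that greedy selection achieves the ratio $1-1/e-\varepsilon$ in the Independent Cascade (IC) model. Since this ratio is optimal and the networks are very large, much of the later work concerns running time. For one product under a size bound, nearly linear time was reached in 2026 [6,7].

A real campaign has more structure. A streaming service, for example, may advertise several subscription plans with different margins. Its endorsers charge different fees, each endorses one plan, and both the money and the number of contracts are limited. Ni, Bai and Tang [1] model this as PMPCIS and obtain the ratio 0.158 through $k$-submodular maximization. Their objective is also submodular on user–product pairs, so the general method of Chekuri *et al.* [4] already gives $1-1/e-\varepsilon$, in polynomial time with an exponent that depends on $\varepsilon$. We ask whether this optimal ratio can be reached in about the time needed to read the network.

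Costs and multiple products both obstruct the usual approach. The analysis of reverse sampling [5] charges its work to the influence of nodes that could be chosen as seeds. In PMPCIS, a node that makes the searches expensive may be unaffordable, and it can serve only one of the products. Many small marginal gains must therefore be measured in the presence of much larger ones. Our contributions are as follows.

- We prove that, in the IC model, each marginal gain can be capped at its top $1/\mathrm{poly}(\varepsilon^{-1}\log n)$ quantile with a total loss of only an $O(\varepsilon)$ fraction of the influence. This holds against all comparison sets at once, whatever their size (Theorem 1).
- We compute, in nearly linear time, lower bounds on all marginal gains that still satisfy the greedy inequality up to that loss (Theorem 2). This result does not depend on the constraints.
- For fixed $\varepsilon$ and integer costs, we obtain a randomized $(1-1/e-\varepsilon)$-approximation for PMPCIS in nearly linear time (Theorem 3). Both constraints hold exactly, and the running time has no factor polynomial in $k$, $K$ or $B$. We know of no earlier bound of this kind in the literature for unequal costs, even with one product.

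## 2 Related Work

**Fast Influence Maximization:** The reverse sampling algorithm of Borgs *et al.* [5] takes $\tilde O(K(m+n))$ time. Seddighin [6] and Zhang [7] remove the factor $K$. Theirs are the closest results to ours, and they are stated for one product under a size bound. Cohen [8] estimates the sizes of all reachable sets of a deterministic graph in nearly linear time. Sadeh *et al.* [9] bound the number of simulations needed in terms of $K$ and the number of diffusion steps. Spaeh *et al.* [10] combine estimated marginal gains with an optimizer that needs few rounds, as we also do. Feng *et al.* [11] approximate one connection probability, however small, in $\tilde O(mn)$ time.

**Profit Maximization and k-Submodular Maximization:** Seed costs are studied in [12], and several products with limits on each user in [13,14]. For general monotone $k$-submodular functions, the ratio $1/2$ is attainable under a knapsack constraint [15], and $k/(2k-1)$ cannot be beaten with polynomially many value queries [16]. Our optimization layer is assembled from known ideas. These are continuous greedy [17], Poisson rounding [18], the parallel packing method of Young [19] and of Chekuri and Quanrud [20], and the device of Ene and Nguyen [21] of guessing the gain of a valuable item and buying the cheapest item that attains it.

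**Correlation Inequalities:** We use the conditional association theorem of van den Berg, Häggström and Kahn [22]. Theorem 1 and Lemma 3 are related to the gluing inequality that Kozma and Nitzan [23] conjectured for undirected percolation, which has since been proved (see [24]). Our networks are directed, and we do not use that inequality.

## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

The network is a simple directed graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges. We use the live-edge form of the IC model, which is equivalent to the round-by-round process [2].

**Definition 1 (IC model).** *Each edge $e$ is independently live with probability $p_e$, and blocked otherwise. We write $u\to v$ if there is a live path, possibly of length zero, from $u$ to $v$. We write $S\to v$ if $u\to v$ for some $u\in S$. The influence of $S\subseteq V$ is $\sigma(S)=\sum_{v\in V}\Pr[S\to v]$.*

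### 3.2 Problem Formulation

As in [1], the products compete for seeds and for budget, while their cascades do not interfere. We allow the input to list $r\le k$ vectors of edge probabilities, with each product using one of them. The setting of [1] is $r=1$. Let $\sigma_i$ be the influence function of product $i$.

**Problem 1 (PMPCIS).** *The input consists of the network, profits $p_1,\dots,p_k>0$, costs $c(a)\in\mathbb Z_{\ge0}$ for $a\in V$, and positive integers $B$ and $K$. Find pairwise disjoint sets $S_1,\dots,S_k\subseteq V$ that maximize*

$$f(S)=\sum_{i=1}^k p_i\,\sigma_i(S_i)\qquad\text{subject to}\qquad \sum_{i=1}^k\sum_{a\in S_i}c(a)\le B,\qquad \sum_{i=1}^k|S_i|\le K .$$

We identify a solution with its set of pairs $(a,i)$, where $a\in S_i$. The function $f$ is monotone and submodular on sets of pairs. We may assume that some node is affordable, so the optimal value satisfies $p_{\max}\le \mathrm{OPT}\le n^2p_{\max}$, where $p_{\max}$ is the largest profit.

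Arithmetic operations, elementary functions and biased coin flips take unit time. Throughout, $1/\varepsilon\ge20$ is an integer and $\delta\in(0,1/2)$ is a failure probability. The notation $\tilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(nkB/\delta)$, with absolute exponents.

## 4 Solution for PMPCIS

### 4.1 Properties of the Objective Function

In this subsection we fix one vector of edge probabilities. For $x\in\mathbb R_{\ge0}^V$, let $R(x)$ contain each node $a$ independently with probability $1-e^{-x_a}$. With $Q_v=\{a\in V:a\to v\}$, define

$$\bar\sigma(x)=\mathbb E\,\sigma(R(x))=\sum_{v\in V}\mathbb E\Big[1-\exp\Big(-\sum_{a\in Q_v}x_a\Big)\Big].\tag{1}$$

This function is concave and nondecreasing. Its partial derivatives $g_a(x)=\partial\bar\sigma(x)/\partial x_a$ are nonincreasing in $x$.

Add a source $s$ with an edge of probability $1-e^{-x_a}$ to each $a\in V$, and let $W$ be the set reached from $s$. Let $\phi_a(U)$ be the influence of $a$ in $G-U$, with $\phi_a(U)=0$ if $a\in U$. It is a decreasing function of $U$. Given $W$, the edges with tails outside $W$ keep their original distribution. Also, a live path that ends outside $W$ avoids $W$. Hence

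$$\sum_{v\in V}\Pr[a\to v,\ v\notin W\mid W]=\phi_a(W),\qquad g_a(x)=\mathbb E\,\phi_a(W).\tag{2}$$

Greedy algorithms rest on the inequality $\sum_{a\in O}g_a(x)\ge\sigma(O)-\bar\sigma(x)$. However, $g_a(x)$ may be dominated by rare outcomes of $W$. If $a$ has no outgoing edge, then $g_a(x)=\Pr[a\notin W]$, and this probability can encode the number of independent sets of a bipartite graph [25]. We will show that the rare outcomes can be ignored.

For a random variable $Y\ge0$, let $t_\rho$ be the least $t\ge0$ with $\Pr[Y>t]\le\rho$. The *capped mean* of $Y$ is

$$\mathbb E_\rho[Y]=\mathbb E\min(Y,t_\rho)=\int_0^\infty \Pr[Y>t]\cdot\mathbf 1\{\Pr[Y>t]>\rho\}\,dt.\tag{3}$$

It is positively homogeneous and respects stochastic order. Put

$$J=\lceil\log_2n\rceil+1,\qquad \zeta=1+J/\varepsilon,\qquad \rho=\frac{\varepsilon^2}{J\zeta^{12}},\qquad \gamma_a(x)=\mathbb E_\rho[\phi_a(W)].$$

The *capped gain* $\gamma_a(x)$ is at most $g_a(x)$ and is nonincreasing in $x$.

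The lemmas of this subsection hold in any finite directed network with independent edges and a source $s$. Parallel edges are allowed. The first lemma is due to van den Berg, Häggström and Kahn, and we recall their argument in the directed form that we need.

**Lemma 1 ([22]).** *Let $D_X$ be the event $W\cap X=\varnothing$, and suppose that $\Pr[D_X]>0$. Conditional on $D_X$, any two increasing functions of $W$ have nonnegative covariance. The same holds for any two decreasing functions.*

*Proof.* It suffices to prove, for nonnegative increasing $\psi_1,\psi_2$ and all node sets $X,Y$, that

$$\mathbb E[\psi_1;D_X]\;\mathbb E[\psi_2;D_Y]\le\mathbb E[\psi_1\psi_2;D_{X\cap Y}]\;\Pr[D_{X\cup Y}].\tag{4}$$

We use induction on the number of nodes. If $s\in X\cup Y$, the left side is zero. If $X\cap Y=\varnothing$, then (4) follows from Harris's inequality, which says that increasing functions of independent variables are nonnegatively correlated [26].

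Otherwise delete $I=X\cap Y$, and use primes for the remaining network. Let $N$ be the set of nodes outside $I$ with a live edge into $I$. Its law $\nu$ is a product measure, and it is independent of $W'$. For $T\supseteq I$ we have $D_T=D'_{(T\setminus I)\cup N}$, and $W=W'$ on this event. The four factors of (4) are therefore the sums over $N$ of

$$\begin{aligned}
f_1(N)&=\nu(N)\,\mathbb E'[\psi_1;D'_{(X\setminus I)\cup N}],& f_2(N)&=\nu(N)\,\mathbb E'[\psi_2;D'_{(Y\setminus I)\cup N}],\\
f_3(N)&=\nu(N)\,\mathbb E'[\psi_1\psi_2;D'_N],& f_4(N)&=\nu(N)\,{\Pr}'[D'_{((X\cup Y)\setminus I)\cup N}].
\end{aligned}$$

The induction hypothesis gives $f_1(N_1)f_2(N_2)\le f_3(N_1\cap N_2)f_4(N_1\cup N_2)$ for all $N_1,N_2$. By the four functions theorem [26], this implies $\sum f_1\sum f_2\le\sum f_3\sum f_4$. ∎

The next lemma is the key step. Conditioning on "$a$ reaches $v$ and the seeds do not" can make a rare, small outcome of $W$ very likely. We show that this effect is confined to one exceptional event, which is the same for all $a$.

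**Lemma 2.** *For each node $v\ne s$ there is a random variable $Z\ge1$, possibly on an enlarged probability space, with the following properties for every $\zeta>1$.*

*(i) $\Pr[v\notin W,\ Z>\zeta]\le \Pr[v\in W]/(\zeta-1)$.*

*(ii) For every node $a$ and every family $\mathcal F$ of node sets that is closed under taking subsets,*

$$\Pr[a\to v,\ v\notin W,\ W\in\mathcal F,\ Z\le\zeta]\le\zeta^{12}\,\Pr[W\in\mathcal F]\,\Pr[a\to v,\ v\notin W].$$

*Proof.* Replace each edge with probability in $(1/2,1)$ by finitely many parallel edges of probability at most $1/2$, preserving the probability that one of them is live.

Explore backwards from $v$, starting with $X=\{v\}$. While $s\notin X$ and some unrevealed edge enters $X$ from outside, reveal the first such edge, and add its tail to $X$ if it is live. Pad the process with idle steps to a fixed length $T$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on the first $t$ steps, and define the martingales

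$$q_t={\Pr}_t[v\notin W],\qquad \alpha_t={\Pr}_t[a\to v,\ v\notin W],\qquad \beta_t={\Pr}_t[W\in\mathcal F,\ v\notin W].$$

The final values $q_T$ and $\alpha_T$ are the indicators of their events. Let $\xi_t=q_t/q_{t-1}$, with $\xi_t=1$ if $q_{t-1}=0$, and set

$$Z_t=\prod_{i\le t}\frac1{\mathbb E_{i-1}\sqrt{\xi_i}},\qquad Z=Z_T .$$

This is the usual Hellinger normalization of $q_t$, and it does not involve $a$ or $\mathcal F$. Jensen's inequality gives $Z\ge1$. Since $\sqrt{q_t}\,Z_t$ is a martingale,

$$\mathbb E[Z-1;\ v\notin W]=\sqrt{q_0}-q_0\le1-q_0 .$$

Markov's inequality now gives (i).

For (ii), we show that $\alpha_t\beta_tZ_t^{-12}$ is a supermartingale. Nothing changes in an idle step, at an edge of probability one, or when $q_{t-1}=0$. In any other step we reveal an edge of probability $p\le1/2$ from a node $y$ into the current set $X$. Use the superscripts 1 and 0 for the values after a live and a blocked outcome.

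Let $H$ be the network without all the revealed edges, including the present one. Let $W'$ be the set reached from $s$ in $H$, and let $D$ be the event $W'\cap X=\varnothing$. After a blocked outcome, $v\notin W$ is equivalent to $D$. After a live outcome, it is equivalent to $D\cap\{y\notin W'\}$. On these events $W=W'$. Let $\psi(U)$ be the probability that $a$ reaches $X$ in $H-U$, a decreasing function of $U$. Arguing as for (2), we get

$$\begin{aligned}
q^0&=\Pr[D],& q^1&=\Pr[D,\ y\notin W'],\\
\beta^0&=\Pr[W'\in\mathcal F,\ D],& \beta^1&=\Pr[W'\in\mathcal F,\ D,\ y\notin W'],\\
\alpha^0&=\mathbb E[\psi(W');\ D],& \alpha^1&\ge\mathbb E[\psi(W');\ D,\ y\notin W'].
\end{aligned}$$

Put $\vartheta=q^1/q^0\le1$. Lemma 1, applied in $H$, gives

$$\alpha^1\ge\vartheta\alpha^0,\qquad \vartheta\beta^0\le\beta^1\le\beta^0 .$$

In particular $\alpha_{t-1}\ge(1-p+p\vartheta)\alpha^0$ and $\beta_{t-1}\ge(1-p+p\vartheta)\beta^0$. Therefore

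$$\begin{aligned}
\operatorname{Cov}_{t-1}(\alpha_t,\beta_t)&=p(1-p)(\alpha^0-\alpha^1)(\beta^0-\beta^1)\le p(1-p)(1-\vartheta)^2\alpha^0\beta^0\\
&\le\alpha_{t-1}\beta_{t-1}\frac{p(1-p)(1-\vartheta)^2}{(1-p+p\vartheta)^2}=\alpha_{t-1}\beta_{t-1}\operatorname{Var}_{t-1}(\xi_t).
\end{aligned}$$

Since $\xi_t\le1/(1-p)\le2$, we have $(\xi_t-1)^2\le6(\sqrt{\xi_t}-1)^2$. With $\omega=\mathbb E_{t-1}\sqrt{\xi_t}$, it follows that

$$1+\operatorname{Var}_{t-1}(\xi_t)\le1+12(1-\omega)\le\omega^{-12}.$$

Thus $\mathbb E_{t-1}[\alpha_t\beta_t]\le\alpha_{t-1}\beta_{t-1}\omega^{-12}$, which is the supermartingale property. The left side of (ii) equals $\mathbb E[\alpha_T\beta_T;Z\le\zeta]$, so it is at most $\zeta^{12}\alpha_0\beta_0$. Finally, $\beta_0\le\Pr[W\in\mathcal F]$. ∎

**Theorem 1.** *In the IC model, for every $x\in\mathbb R_{\ge0}^V$ and every $O\subseteq V$,*

$$\sum_{a\in O}\gamma_a(x)\ \ge\ (1-4\varepsilon)\,\mathbb E\,\sigma(R(x)\cup O)-\bar\sigma(x)\ \ge\ (1-4\varepsilon)\,\sigma(O)-\bar\sigma(x).$$

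*Proof.* First take any vector $y\ge0$ and any set $O'\subseteq V$, and define $W$ from $y$. Let $\mathcal F_a$ consist of the sets $U$ for which $\phi_a(U)$ exceeds the cap $t_\rho$ of $\phi_a(W)$. This family is closed under subsets, and $\Pr[W\in\mathcal F_a]\le\rho$. For each $v$, Lemma 2 gives

$$\begin{aligned}
\Pr[O'\to v,\ v\notin W]\le\ &\frac{\Pr[v\in W]}{\zeta-1}+\sum_{a\in O'}\Pr[a\to v,\ v\notin W,\ W\notin\mathcal F_a]\\
&+\zeta^{12}\rho\sum_{a\in O'}\Pr[a\to v,\ v\notin W].
\end{aligned}$$

Sum over $v$, and use (2) and $\mathbb E[\phi_a(W);W\notin\mathcal F_a]\le\gamma_a(y)$. We obtain

$$\mathbb E\,\sigma(R(y)\cup O')-\bar\sigma(y)\le\frac{\bar\sigma(y)}{\zeta-1}+\sum_{a\in O'}\big(\gamma_a(y)+\zeta^{12}\rho\,g_a(y)\big).\tag{5}$$

The uncapped gains in (5) may have a very large sum, so we add $O$ gradually. Let

$$M(t)=\bar\sigma(x+t\mathbf 1_O),\qquad M=M(\infty)=\mathbb E\,\sigma(R(x)\cup O),\qquad \Gamma=\sum_{a\in O}\gamma_a(x).$$

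By concavity, $\sum_{a\in O}g_a(x+t\mathbf 1_O)=M'(t)\le M/t$.

Put $t_0=\infty$ and $t_j=\varepsilon^j$ for $1\le j\le J$. Apply (5) with $y=x+t_j\mathbf 1_O$ and a random set $O'\subseteq O$. Each element belongs to $O'$ independently with probability $1-e^{-(t_{j-1}-t_j)}\le\varepsilon^{j-1}$. Since $\gamma_a(y)\le\gamma_a(x)$, averaging over $O'$ gives

$$M(t_{j-1})-M(t_j)\le\frac M{\zeta-1}+\varepsilon^{j-1}\Gamma+\frac{\zeta^{12}\rho M}{\varepsilon}=\varepsilon^{j-1}\Gamma+\frac{2\varepsilon M}J .$$

Also $M(t_J)-M(0)\le t_JnM\le\varepsilon M$, because $g_a(x)\le M$ for $a\in O$. Adding these inequalities yields $M-\bar\sigma(x)\le\Gamma/(1-\varepsilon)+3\varepsilon M$. Multiplying by $1-\varepsilon$ proves the theorem. ∎

The last property will control the variance of our estimator.

**Lemma 3.** *Let $H$ be a nonempty node set with $\Pr[s\to u]\ge\tau>0$ for all $u\in H$. Then every node $a$ satisfies*

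$$\Pr[H\to a]\le\frac{2+\ln|H|}{\tau}\,\Pr[s\to a].$$

*Proof.* We use stacks of random choices, as in Wilson's algorithm [27]. Give each node an infinite sequence of independent samples of its live outgoing edges. Run successive cascades $W_1,W_2,\dots$ from $s$, in which each activated node uses its next unused sample. These cascades are independent copies of $W$. Let $T$ be the first time at which their union contains $H$. Since $\Pr[T>i]\le|H|(1-\tau)^i$, we have $\mathbb E\,T\le(2+\ln|H|)/\tau$.

The first samples of all nodes form a live-edge graph with the original distribution. No live edge of this graph leaves $W_1\cup\dots\cup W_T$, because each node of the union used its first sample when it was first activated. Hence the union contains every node that $H$ reaches in this graph. The event $T\ge i$ is independent of $W_i$, so

$$\Pr[H\to a]\le\sum_{i\ge1}\Pr[T\ge i,\ a\in W_i]=\mathbb E[T]\,\Pr[s\to a].\qquad∎$$

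### 4.2 Proposed Algorithm

We build the algorithm in four steps. The first two estimate gains, and the last two optimize.

**Step 1: single-node influences.** Construct an auxiliary network as follows.

1. Delete the edges of probability below $\varepsilon/n^3$ and reverse the others.
2. Add a source $s$ with an edge of probability $\eta=\varepsilon/n$ to each node.
3. Replace each edge of probability $p<1/2$ by a path of $\lceil\log_2(1/p)\rceil$ edges whose probabilities lie in $[1/2,1]$ and have product $p$.

In this network let $\pi(u)=\Pr[s\to u]$. For an original node $a$, the value $\pi(a)/\eta$ is close to $\sigma(\{a\})$.

A search begins with only $s$ *pending*. To *process* a pending node, sample its outgoing edges, make the newly discovered nodes pending, and mark the node as finished. Each node $u$ has an integer level $\ell(u)$. The *plain search* always processes a pending node of highest level, keeping one stack per level. Algorithm 1 simulates twice every stretch that this search spends above a given level, which is the RESTART splitting scheme [28]. Write $\mu(u)=2^{\ell(u)}\pi(u)$ and $L=\lceil\log_2(n^4/\varepsilon^2)\rceil+2$.

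**Algorithm 1.** Splitting-Search

```
Input: an IC network.   Output: an estimate of σ({a}) for every node a.

procedure Explore(j):
    loop
        if some pending node has level > j then
            Explore(j+1), then undo its changes, except those to the counters N
            Explore(j+1)
        else if some pending node u has level j then
            process u;  N(u) ← N(u) + 1
        else return

build the auxiliary network;  ℓ(u) ← 0 for all u
for b = 0, ..., L−1 do
    estimate all μ(u) within ±1/4 from the counters of independent runs of Explore(0)
    set ℓ(u) ← b+1 for each u with ℓ(u) = b whose estimate is at most 1/2
estimate all μ(u) within ±ε/4 in the same way
return (estimate of μ(a)) / (η · 2^ℓ(a)) for each original node a
```

**Step 2: capped gains.** We sample the activated set and apply Algorithm 1 to the rest of the network.

**Algorithm 2.** Capped-Gains

```
Input: an IC network and x ≥ 0.   Output: a vector u indexed by V.

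draw T = Θ((ερ)^(−2) log(n/δ)) independent copies W_1, ..., W_T of W
for each i, estimate all φ_a(W_i) by Algorithm 1 on G − W_i with accuracy ε/12
    (use the exact value 0 for a ∈ W_i)
for each a, let Y_a be uniform on its T estimates, and set u_a ← (1−ε) · E_{ρ/2}[Y_a]
return u
```

**Step 3: fractional seeds for all products.** Discard the products with $p_i<\varepsilon p_{\max}/n^2$. Round the other profits down to the form $p_{\max}(1+\varepsilon)^{-j}$. A solution uses at most $n$ products, so this loses at most a $2\varepsilon$ fraction of the optimum. From now on $f$ and OPT refer to the rounded instance.

Group the products into *classes* with equal profit and the same probability vector. There are $\tilde O(r)$ classes. Let class $d$ have $k_d$ products, profit $p_d$ and influence function $\sigma_d$. A variable $x_{a,d}\ge0$ is the mass of node $a$ in class $d$, shared equally by the products of the class. Define

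$$F(x)=\sum_d p_d\,k_d\,\bar\sigma_d(x_{\cdot,d}/k_d).$$

Let $g_{a,d}(x)$ and $\gamma_{a,d}(x)$ be $p_d$ times the gain and the capped gain of $a$ at $x_{\cdot,d}/k_d$, computed for $\sigma_d$. Then $g=\nabla F$. The call $\mathrm{Gains}(x)$ runs Algorithm 2 once for each class $d$, at $x_{\cdot,d}/k_d$, and multiplies the result by $p_d$.

Step 4 designates certain nodes as *light* and reserves a budget $B'$ and a size bound $K'$ for them. Their constraints are

$$\sum_d z_{a,d}\le1\ \ \text{for each light }a,\qquad \sum_{a,d}\frac{c(a)}{B'}z_{a,d}\le1,\qquad \sum_{a,d}\frac1{K'}z_{a,d}\le1,$$

with $0/0=0$. We write them as $Az\le\mathbf 1$. The columns of $A$ are the pairs $(a,d)$ with $a$ light, and $z$ is zero on all other pairs. The matrix has at most $n+2$ rows, and its entries will lie in $[0,1]$. Put $\theta=\varepsilon^{-1}\ln(n+2)$, $\kappa=\varepsilon/\theta$, and

$$\Phi(z)=\sum_i e^{\theta(Az)_i},\qquad \mathrm{price}_j(z)=\sum_iA_{ij}\,e^{\theta(Az)_i}.$$

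**Algorithm 3.** Fill

```
Input: x and A.   Output: a vector y ≥ x.   Notation: y(z) = x + ε(1+κ)z.

if A has no columns then return x
z_j ← ε / (number of columns) for each column j;  λ ← n² p_max
while λ ≥ ε p_max do
    Φ₀ ← Φ(z);  I ← all columns
    while I ≠ ∅ do
        u ← Gains(y(z))
        I ← { j ∈ I : u_j ≥ λ · price_j(z) / Φ₀ }
        z_j ← (1+κ) z_j for all j ∈ I
        if some entry of Az is at least 1 then return y(z)
    if Φ(z) ≤ (1+ε) Φ₀ then λ ← λ / (1+ε)
return y(z)
```

**Step 4: valuable seeds and rounding.** The few most valuable seeds of an optimal solution are handled by guessing their gains, following [21]. A random coloring prevents a node from being chosen twice. Every guess is uniform over its stated range. Algorithm 4 describes one trial.

**Algorithm 4.** Guess+Fill

```
Input: an instance of PMPCIS.   Output: a feasible solution.

guess U ∈ { 2^i p_max : 0 ≤ i ≤ ⌈2 log₂ n⌉ }
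guess h ∈ { 0, ..., min(K, ε^(−5)) };  K' ← K − h
guess B' ∈ {0} ∪ { (1+ε)^i : i ≥ 0, (1+ε)^i ≤ B }
color the nodes independently: each color 1, ..., h with probability ε^6, otherwise 0
call a node a light if it has color 0, c(a) ≤ ε^4 B', and 1 ≤ ε^4 K'
x ← 0
repeat 1/ε times:
    for j = 1, ..., h do
        u ← Gains(x);  guess a multiple τ of ε^6 U in [0, U]
        take a cheapest pair (a,d) such that a has color j and u_{a,d} ≥ τ
            (return ∅ if there is none)
        append (a,d) to list j;  x_{a,d} ← x_{a,d} + ε
    x ← Fill(x, A)
independently select one uniform entry from each list
independently, for each light a, select at most one pair (a,d),
    taking (a,d) with probability x_{a,d} (1−ε) / (1+ε)²
give each selected pair an independent uniform product of its class, obtaining S
return S if it is feasible, and ∅ otherwise
```

### 4.3 Approximation Performance Analysis

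**Lemma 4.** *Algorithm 1 can be implemented in $\tilde O(m+n)$ time so that, with probability at least $1-\delta$, it estimates every $\sigma(\{a\})$ within a factor $1\pm3\varepsilon$.*

*Proof.* Some deleted edge is live with probability at most $\varepsilon/n$. The deletion therefore lowers $\sigma(\{a\})\ge1$ by at most $\varepsilon$. Let $Y\le n$ be the number of nodes that $a$ reaches after the deletion. Then

$$\pi(a)=\mathbb E[1-(1-\eta)^Y]\in\big[(1-\varepsilon)\eta\,\mathbb EY,\ \eta\,\mathbb EY\big].$$

So it suffices to estimate $\pi(a)$ within a factor $1\pm\varepsilon$. The auxiliary network has size $n'=\tilde O(m+n)$, and $\pi(u)\ge\varepsilon^2/n^4$ for all its nodes. Along each of its edges $(u,u')$ we have $\pi(u')\ge\pi(u)/2$.

Call the levels *valid for $b$* if they are at most $b$, $\ell(s)=0$, $\mu(u)\le2$ for all $u$, and $\mu(u)\ge1/4$ whenever $\ell(u)<b$. Valid levels satisfy $\ell(u')\le\ell(u)+4$ along every edge. This is clear if $\ell(u)=b$. Otherwise $2^{\ell(u')}\le2/\pi(u')\le4/\pi(u)\le16\cdot2^{\ell(u)}$. We first analyze one run of Explore(0) with valid levels, for a fixed node $a$.

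*Mean.* The steps of Explore($j$) that are not undone form a plain search, stopped when no node of level at least $j$ is pending. Suppose that $j\le\ell(a)$. From any state at the top of the loop, the expected further increase of $N(a)$ in this call is

$$2^{\ell(a)-j}\,\Pr[\text{the stopped plain search from this state processes }a].\tag{6}$$

For $j=\ell(a)$ this holds because deeper calls never process $a$. For smaller $j$ it follows by downward induction, since each stretch above level $j$ is simulated twice from the same state. In particular, a whole run has $\mathbb EN(a)=\mu(a)$.

*Second moment.* At the top of the loop in Explore($j$), all pending nodes lie in $H_j=\{u:\ell(u)\le j+4\}$. Indeed, this is inherited from the calling procedure, and it is preserved both by processing a node of level $j$ and by completing a deeper call. Unprocessed nodes have fresh outgoing edges, so (6) is at most $2^{\ell(a)-j}\Pr[H_j\to a]$.

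If $j+4\ge\ell(a)$, this is at most 16. Otherwise $j+4<b$, so $\pi\ge2^{-j-6}$ on $H_j$, and Lemma 3 gives the bound $64(2+\ln n')\mu(a)$. In both cases (6) is at most $\Delta=128(2+\ln n')$.

For a call with $j<\ell(a)$, write its contribution to $N(a)$ as $\sum_iN_i$, where $N_i$ comes from its $i$-th direct subcall. Given everything up to the end of subcall $i$, the expected sum of the later terms is at most $\Delta$. This also holds after an undone subcall, since what remains is then part of the expectation (6) for the restored state. Hence

$$\mathbb E\Big(\sum_iN_i\Big)^2\le\sum_i\mathbb EN_i^2+2\Delta\,\mathbb E\sum_iN_i .$$

A call with $j=\ell(a)$ contributes 0 or 1. By downward induction, a whole run satisfies $\mathbb EN(a)^2\le(1+2\Delta L)\mu(a)=\tilde O(1)$.

*Time and accuracy.* Each node is processed at most twice in expectation. Every call contains a processing step, and each such step lies in at most $L+1$ calls. With a log of changes, undoing costs no more than the work undone. A run therefore takes $\tilde O(m+n)$ expected time.

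Average the counters over a batch of $\tilde O(1)$ runs. Abort the batch, with output zero, if it exceeds 20 times the bound on its expected time. By the inequalities of Chebyshev and Markov, a batch estimates a given $\mu(u)$ within $\varepsilon/4$ with probability at least $3/4$. The median of $O(\log(n'L/\delta))$ batches is then accurate for all $u$, except with probability $\delta/(L+1)$.

*Levels.* The zero levels are valid for $b=0$. In iteration $b$, a promoted node had $\mu(u)\le3/4$, and a node left at level $b$ has $\mu(u)\ge1/4$. The source is never promoted. Thus the new levels are valid for $b+1$. At the end no node has level $L$, because $2^L\pi(u)>2$. So all $\mu(u)\ge1/4$, and the final additive error $\varepsilon/4$ is a relative error of at most $\varepsilon$. ∎

**Theorem 2.** *Given an IC network and $x\ge0$, Algorithm 2 runs in $\tilde O(m+n)$ time. With probability at least $1-\delta$, its output satisfies*

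$$(1-2\varepsilon)\,\gamma_a(x)\le u_a\le g_a(x)\qquad\text{for all }a\in V.\tag{7}$$

*In that case $\sum_{a\in O}u_a\ge(1-6\varepsilon)\sigma(O)-\bar\sigma(x)$ for all $O\subseteq V$ simultaneously.*

*Proof.* Since $1/\rho=\tilde O(1)$, the time bound follows from Lemma 4. Let $P(t)=\Pr[\phi_a(W)>t]$, and let $\hat P(t)$ be the fraction of indices $i$ with $\phi_a(W_i)>t$. The Dvoretzky–Kiefer–Wolfowitz inequality [29] states that $\Pr[\sup_t|\hat P(t)-P(t)|>w]\le2e^{-2Tw^2}$. Hence, with probability at least $1-\delta/2$, we have $|\hat P-P|\le\varepsilon\rho/4$ for all $a$ and $t$.

If $P(t)>\rho$, then $\hat P(t)\ge(1-\varepsilon/4)P(t)>\rho/2$. If $\hat P(t)>\rho/2$, then $P(t)\ge(1-\varepsilon/2)\hat P(t)$. By (3), the $\rho/2$-capped mean of the exact sample values lies between $(1-\varepsilon/4)\gamma_a(x)$ and $g_a(x)/(1-\varepsilon/2)$.

Run each call of Algorithm 1 with failure probability $\delta/(2T)$. Its errors change the capped mean by a factor within $1\pm\varepsilon/4$. Multiplication by $1-\varepsilon$ gives (7), and Theorem 1 gives the last statement. ∎

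**Lemma 5.** *Algorithm 3 makes $\tilde O(1)$ calls to Gains and does $\tilde O(rn)$ other work. Its output satisfies $A(y-x)\le\varepsilon(1+\varepsilon)^2\mathbf 1$. If (7) holds in all calls, then every $z^*\ge0$ with $Az^*\le\mathbf 1$ satisfies*

$$F(y)-F(x)\ge\varepsilon\big((1-7\varepsilon)\langle\gamma(y),z^*\rangle-\varepsilon p_{\max}\big).$$

*Proof.* Assume that $A$ has a column, since otherwise there is nothing to prove. All entries of $Az$ are below 1 before each update and at most $1+\kappa$ after it. As $\kappa\le\varepsilon$, the bound on $A(y-x)$ follows.

Every column of $A$ contains an entry 1, so each $z_j$ is increased only $\tilde O(1)$ times. The set $I$ only shrinks during an inner loop, so each inner loop has $\tilde O(1)$ iterations. Each completed outer iteration raises $\Phi$ by a factor at least $1+\varepsilon$ or lowers $\lambda$ by that factor. Since $1\le\Phi\le(n+2)e^\theta$ until termination, there are $\tilde O(1)$ outer iterations. The matrix has $\tilde O(rn)$ nonzero entries, which gives the bound on the other work.

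Let $\Gamma=\langle\gamma(y),z^*\rangle$. We claim that $\lambda\ge(1-4\varepsilon)\Gamma$ throughout. Initially $\lambda=n^2p_{\max}\ge\Gamma$. Suppose that $\lambda$ is about to be lowered. Every column $j$ has left $I$, prices only increase, and $\gamma$ is nonincreasing. So (7) gives $(1-2\varepsilon)\gamma_j(y)\le\lambda\,\mathrm{price}_j(z)/\Phi_0$ for the current $z$. Multiply by $z_j^*$, sum over $j$, and use $Az^*\le\mathbf 1$ to get

$$(1-2\varepsilon)\Gamma\le\lambda\,\Phi(z)/\Phi_0\le(1+\varepsilon)\lambda .$$

The claim therefore survives division by $1+\varepsilon$. If the algorithm stops with $\lambda<\varepsilon p_{\max}$, the lemma follows from the claim and $F(y)\ge F(x)$.

Otherwise it stops because an entry of $Az$ reaches 1. Consider an update from $z$ to $z'$, and put $D=\sum_j\mathrm{price}_j(z)(z'_j-z_j)$. Since $x+\varepsilon z'\le y(z)$ and $g$ is nonincreasing,

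$$F(x+\varepsilon z')-F(x+\varepsilon z)\ge\varepsilon\langle u,z'-z\rangle\ge\varepsilon\lambda D/\Phi(z).$$

Each exponent in $\Phi$ grows by at most $\theta\kappa=\varepsilon$. Hence $\Phi(z')\le\Phi(z)+(1+\varepsilon)\theta D$, and so

$$D/\Phi(z)\ge\frac{\ln\Phi(z')-\ln\Phi(z)}{(1+\varepsilon)\theta}.$$

Initially $\ln\Phi\le\ln(n+2)+\varepsilon\theta=2\varepsilon\theta$, and finally $\ln\Phi\ge\theta$. Summing over the updates gives

$$F(y)-F(x)\ge\varepsilon\,\frac{(1-4\varepsilon)(1-2\varepsilon)}{1+\varepsilon}\,\Gamma\ge\varepsilon(1-7\varepsilon)\Gamma.\qquad∎$$

**Theorem 3.** *Consider PMPCIS in the IC model with nonnegative integer costs and $r$ vectors of edge probabilities. There is a randomized algorithm that always returns a feasible solution and, with probability at least $1-\delta$, achieves the ratio $1-1/e-\varepsilon$. Its running time is*

$$2^{\mathrm{poly}(1/\varepsilon)}\cdot r(m+n)\cdot\log^{O(1)}(nkB/\delta)+O(k),$$

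*where the exponent of the logarithm is an absolute constant.*

*Proof.* We analyze one trial of Algorithm 4 and then repeat it.

*The comparison solution.* Order the pairs $o_1,o_2,\dots$ of an optimal solution $O$ greedily, and let $w_j$ be the marginal value of $o_j$ over its predecessors. By submodularity, the $w_j$ are nonincreasing and $f(O')\ge\sum_{o_j\in O'}w_j$ for every $O'\subseteq O$. They sum to OPT. When a pair is used as an index, we replace its product by its class.

Put $h^*=\min(|O|,\varepsilon^{-5})$ and $B^*=B-\sum_{j\le h^*}c(o_j)$. Call the trial *good* if the following conditions hold.

1. $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$, $h=h^*$, and $B'\le B^*\le(1+\varepsilon)B'$.
2. The node of $o_j$ has color $j$ for each $j\le h$. The later pairs whose nodes have a nonzero color have total weight $\sum w_j\le2\varepsilon\,\mathrm{OPT}$.
3. In every step for list $j$, the guess $\tau$ is the largest allowed value not exceeding $u_{o_j}$.
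4. Inequality (7) holds in every call to Gains.

Condition 1 can be met because $B^*$ is an integer. Given condition 1, Markov's inequality shows that condition 2 has probability at least $\varepsilon^{6h}/2$. There are at most $\varepsilon^{-6}$ guesses of $\tau$, and each is right with probability $1/(\varepsilon^{-6}+1)$ given the past. Theorem 2 also applies given any past. With a small enough failure probability for each call, a trial is therefore good with probability at least $2^{-\mathrm{poly}(1/\varepsilon)}/\log^2(2nB)$.

Fix a good trial. Let $O'$ consist of $o_1,\dots,o_h$ and the later pairs with light nodes. At most $2\varepsilon^{-4}$ later pairs fail one of the two numerical conditions for lightness. Indeed, if $\varepsilon^4K'<1$, there are fewer than $\varepsilon^{-4}$ later pairs. Otherwise each failing pair costs more than $\varepsilon^4B'$, and their total cost is at most $(1+\varepsilon)B'$. Every later pair has $w_j\le\varepsilon^5\mathrm{OPT}$. With condition 2, this gives $f(O')\ge(1-4\varepsilon)\mathrm{OPT}$.

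Apply Theorem 1 to each product, multiply by its profit, and add. For every $x\ge0$ we get

$$\sum_{o\in O'}\gamma_o(x)\ge(1-4\varepsilon)f(O')-F(x)\ge(1-8\varepsilon)\mathrm{OPT}-F(x).\tag{8}$$

*The fractional value.* Let $x^t$ be the vector after round $t$. In the step for list $j$, the pair $o_j$ is eligible, so the chosen pair costs at most $c(o_j)$. Since $u_{o_j}\le f(\{o_j\})\le U$, we have $\tau\ge u_{o_j}-\varepsilon^6U$. By (1), adding $\varepsilon$ to $x_{a,d}$ raises $F$ by

$$k_d\big(1-e^{-\varepsilon/k_d}\big)g_{a,d}(x)\ge\varepsilon(1-\varepsilon)\tau\ge\varepsilon\big((1-3\varepsilon)\gamma_{o_j}(x^t)-\varepsilon^6U\big).$$

For the call to Fill, let $z^*$ equal $1/(1+\varepsilon)$ on the later pairs of $O'$ and zero elsewhere. Then $Az^*\le\mathbf 1$, so Lemma 5 applies. Adding the gains of the round and using (8), we obtain

$$F(x^t)-F(x^{t-1})\ge\varepsilon\Big((1-8\varepsilon)\sum_{o\in O'}\gamma_o(x^t)-3\varepsilon\,\mathrm{OPT}\Big)\ge\varepsilon\big((1-19\varepsilon)\mathrm{OPT}-F(x^t)\big).$$

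The final vector $x$ therefore satisfies

$$F(x)\ge\big(1-(1+\varepsilon)^{-1/\varepsilon}\big)(1-19\varepsilon)\mathrm{OPT}\ge(1-1/e-O(\varepsilon))\,\mathrm{OPT}.$$

*Rounding.* Put $\alpha=(1-\varepsilon)/(1+\varepsilon)^2$. By Lemma 5, the light part of $\alpha x$ has load at most $1-\varepsilon$ in every row of $A$. In particular, the selection probabilities are valid. The coloring ensures that no node receives two products.

The lists and the light nodes choose independently, and each chooses at most one pair. For a product $i$ of class $d$, the pair $(a,i)$ is chosen with probability at least $\alpha x_{a,d}/k_d$. Hence, for any node set $Q$,

$$\Pr[S_i\cap Q=\varnothing]\le\exp\Big(-\alpha\sum_{a\in Q}x_{a,d}/k_d\Big).$$

Formula (1) and the inequality $1-e^{-\alpha t}\ge\alpha(1-e^{-t})$ now give $\mathbb Ef(S)\ge\alpha F(x)$.

Let $Y_1$ be the cost of the selected light nodes divided by $B'$, and let $Y_2$ be their number divided by $K'$. Each is a sum of independent terms in $[0,\varepsilon^4]$ and has mean at most $1-\varepsilon$. Its variance is thus at most $\varepsilon^4$, so $\Pr[Y_i>1]\le\varepsilon^2$ and $\mathbb EY_i^2\le1$. The lists contribute $h$ pairs of total cost at most $B-B^*$. Therefore $S$ is feasible whenever $Y_1,Y_2\le1$.

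To bound the value lost otherwise, split the selected light pairs greedily into groups of combined normalized cost and size at most 1. There are at most $1+2(Y_1+Y_2)$ groups. Each group is a feasible solution, and so is the set of pairs from the lists. Subadditivity gives $f(S)\le(2+2Y_1+2Y_2)\mathrm{OPT}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[f(S);\ S\text{ infeasible}]\le6\,\mathrm{OPT}\cdot\sqrt{2\varepsilon^2}\le9\varepsilon\,\mathrm{OPT}.$$

So the output of a good trial has expected value at least $(1-1/e-O(\varepsilon))\mathrm{OPT}$. Its value never exceeds OPT, so with probability at least $\varepsilon$ it falls short of this bound by at most $\varepsilon\,\mathrm{OPT}$.

*Repetition.* Run $2^{\mathrm{poly}(1/\varepsilon)}\log^2(2nB)\log(2/\delta)$ trials, so that one of them succeeds with probability at least $1-\delta/2$. To evaluate an output, add for each nonempty $S_i$ a new node with edges of probability one to $S_i$. Its influence is $1+\sigma_i(S_i)$. One call of Algorithm 1 per probability vector thus estimates $f(S)$ within a factor $1\pm6\varepsilon$. Return the output with the best estimate.

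We give the estimation calls a total failure probability of at most $\delta/2$, which costs only a factor $\tilde O(1)$. By Theorem 2 and Lemma 5, each trial and its evaluation take $\tilde O(r(m+n))$ time. The classes are formed once, in $O(k)+\tilde O(r)$ time. Dividing $\varepsilon$ by a suitable constant absorbs all $O(\varepsilon)$ losses, including the rounding of the profits. ∎

With one product and unit costs, PMPCIS is the IM problem. That problem is NP-hard to approximate within $1-1/e+\varepsilon$ [2,3]. The ratio in Theorem 3 therefore cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

For fixed accuracy and integer costs, PMPCIS in the IC model admits the optimal approximation ratio in nearly linear time. Unequal costs, a second constraint and any number of products with a common diffusion add only polylogarithmic factors to the time needed to read the input. The reason is Theorem 1: the rare cascades that make individual marginal gains hard to estimate contribute little to the value of any seed set.

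The bound is asymptotic. The power of the logarithm is large, and the guessing in Algorithm 4 is exponential in $\mathrm{poly}(1/\varepsilon)$. It remains open whether both constraints can be met exactly in nearly linear time with polynomial dependence on $1/\varepsilon$.
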